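\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
\title{Forward Stability of the Schur Canonical Form\\ When the Gohberg-Kaashoek Numbers Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every complex square matrix has a Schur decomposition that is H\"older forward stable under all perturbations which, for every $j$, raise the sum of the first $j$ Gohberg-Kaashoek numbers by at most $j/2$. As a bound valid for all matrices, $j/2$ cannot be replaced by $(j+1)/2$. We also show that the least number of classes into which $\C^{n\times n}$ can be split, so that each matrix has some Schur decomposition that is forward stable within its own class, is of order $n$.
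\end{abstract}
\end{frontmatter}

\section{Introduction}

A \textit{Schur decomposition} of $A_0\in\C^{n\times n}$ is a factorization $A_0=U_0T_0U_0^*$ with $U_0$ unitary and $T_0$ upper triangular. We call it \textit{forward stable in a set} $\mathcal S$ of matrices if every sequence $A_\nu\to A_0$ in $\mathcal S$ has Schur decompositions $A_\nu=U_\nu T_\nu U_\nu^*$ with $U_\nu\to U_0$, and hence $T_\nu\to T_0$.

The known results are phrased in terms of the following invariants \cite{GK78}. Let $m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots$ be the sizes of the Jordan blocks of $A$ at $\lambda$, followed by zeros. The \textit{Gohberg-Kaashoek (GK) numbers}, their partial sums and the \textit{dual} numbers are
$$m_j(A)=\sum_{\lambda\in\sigma(A)}m_j(A,\lambda),\quad s_j(A)=\sum_{i=1}^jm_i(A),\quad k_c(A)=\#\{j:m_j(A)\ge c\}.$$

If $\mathcal S$ consists of all matrices, a derogatory $A_0$ has no forward stable Schur decomposition. This follows from the description of stable invariant subspaces in \cite{BGK,CD}. For structured perturbations, the work of Gohberg and Rodman \cite{GR} and Olshevsky \cite{O89} ties the continuity of the lattice $\operatorname{Inv}A$ of invariant subspaces to the GK numbers. In particular, the following is known (see \cite{O89} and \cite[Proposition 6.1]{MNO1}).

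\begin{proposition}[Different GK numbers]\label{olsh}
For each $n$, the Hausdorff distance between $\operatorname{Inv}A$ and $\operatorname{Inv}B$ in the gap metric is bounded away from zero over all pairs $A,B\in\C^{n\times n}$ with different GK numbers.
\end{proposition}

Minenkova, Nitch-Griffin and Olshevsky brought these ideas to the Schur form. According to \cite{MNO1}, forward stability fails in the set of all matrices whose GK numbers differ from those of a derogatory $A_0$. According to \cite{MNO2}, it holds in the set of matrices with the same GK numbers, and the two statements are presented there as a complete characterization.

Does a change of the GK numbers really force instability? Proposition~\ref{olsh} says that some invariant subspace is lost. A Schur decomposition, however, needs only one complete chain of invariant subspaces.

\begin{example}\label{ex}
The matrices
$$A_0=\begin{bmatrix}0&0&0&1\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix}\quad\text{and}\quad
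A=\begin{bmatrix}0&0&0&1\\0&0&0&0\\0&\delta^2&0&0\\0&0&0&0\end{bmatrix},\qquad\delta>0,$$
have GK numbers $(2,1,1)$ and $(2,2)$. The orthogonal vectors $e_1+\delta e_3$, $e_2+\delta e_4$, $e_3-\delta e_1$, $e_4-\delta e_2$ triangularize $A$ and tend to the standard basis.
\end{example}

The middle $2\times2$ block of $A$, taken alone, has no eigenvector near $e_2$. The unperturbed Jordan block absorbs the perturbation. Our first theorem measures how much can be absorbed in general.

It uses one explicit Schur decomposition. Fix a Jordan basis of $A_0$. In a chain $f_1,\dots,f_\ell$, where $f_1$ is the eigenvector, give $f_s$ the \textit{weight} $2s-\ell-1$. Number the chains of each eigenvalue in order of nondecreasing length. List the basis one eigenvalue at a time, by increasing weight, breaking ties by increasing chain number. The Gram-Schmidt process turns this list into a unitary $U_0$ for which $U_0^*A_0U_0$ is upper triangular. We call this decomposition \textit{centered}. The weights are those of the classical monodromy filtration \cite[\S1.6]{De}.

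\begin{theorem}[Close GK numbers. H\"older forward stability]\label{half}
Let $A_0=U_0T_0U_0^*$ be a centered Schur decomposition. There are $K,\varepsilon>0$ such that every $A$ with $\|A-A_0\|<\varepsilon$ and
\begin{equation}\label{halfeq}
s_j(A)\le s_j(A_0)+j/2\qquad\text{for all }j
\end{equation}
has a Schur decomposition $A=UTU^*$ with
\begin{equation}\label{holder}
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{\gamma},
\end{equation}
where $\gamma=1/(3\,m_1(A_0)\,k_1(A_0))$.
\end{theorem}

The eigenvalues are allowed to split, and one decomposition serves all the perturbations at once. For instance, if $A_0^2=0$, it survives every square-zero perturbation that at most doubles the rank. The threshold in \eqref{halfeq} is sharp in the following sense.

\begin{theorem}[Sharpness]\label{sharp}
Let $N$ be nilpotent, with exactly $k\ge0$ Jordan blocks of size at least $2$ and at least $3k+2$ blocks of size $1$. Let $N^+$ be obtained by replacing $2k+2$ blocks of size $1$ with $k+1$ blocks of size $2$. Then no Schur decomposition of $N$ is forward stable in the similarity class of $N^+$.
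\end{theorem}

The pair $A_0=N$, $A=N^+$ violates \eqref{halfeq} only at $j=2k+1$, and only by $1/2$.

For an individual matrix, \eqref{halfeq} need not be necessary. In fact, with smaller tolerances it is enough to control $O(\log^2n)$ of the sums. Put $j_0=1$ and
$$j_{i+1}=\lceil 3j_i/2\rceil,\quad b_i=\lfloor j_i/20\rfloor,\quad J_i=\{j_i\}\cup\{j_i\pm2^a:\ a\in\mathbb Z_{\ge0},\ 2^a\le2b_i+1\}.$$

\begin{theorem}[Few GK sums. H\"older forward stability]\label{sparse}
Every $A_0\in\C^{n\times n}$ has a Schur decomposition $U_0T_0U_0^*$ and constants $K,\varepsilon,\gamma>0$ with the following property. If $\|A-A_0\|<\varepsilon$ and
\begin{equation}\label{sparseeq}
s_j(A)\le s_j(A_0)+b_i\qquad\text{whenever } j\in J_i\text{ and }j_i\le n,
\end{equation}
then $A$ has a Schur decomposition satisfying \eqref{holder}.
\end{theorem}

How much structural information is needed, then, to make the Schur form stable? Let $\chi(n)$ be the least number of classes in a partition of $\C^{n\times n}$ such that every matrix has some Schur decomposition that is forward stable in its own class. No regularity is required of the classes. Counts of this kind were studied by Ziegler \cite{Z}, who showed that diagonalizing real symmetric matrices takes exactly $n$ classes. The partition by GK numbers has one class for each partition of the integer $n$. Moreover, at least a constant times $n^{3/2}$ classes are needed if \textit{all} Schur decompositions are to be stable (Remark~\ref{all}).

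\begin{theorem}[The number of stability classes]\label{count}
There is an absolute constant $C$ such that
$$\tfrac43\,n-2\le\chi(n)\le Cn\qquad\text{for all }n.$$
\end{theorem}

Thus general matrices need more classes than symmetric ones when $n$ is large, but only by a bounded factor. Stability is meant at each point separately, as in \cite{MNO2}. We do not claim a continuous or computable choice of decomposition on a whole class.

{\bf Structure of the paper.}

Section 2 collects the reductions that we use throughout. Theorems~\ref{half} and \ref{sharp} are proved in Section 3, Theorem~\ref{sparse} in Section 4, and Theorem~\ref{count} in Section 5. The proofs do not rely on the stability theorems of \cite{MNO1,MNO2}.

\section{Auxiliary Results}

\subsection{GK Numbers and Ranks}

We need the following part of the solution of the Gohberg-Kaashoek problem \cite{BT,MP}.

\begin{proposition}\label{semi}
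If $A$ is sufficiently close to $A_0$, then $s_j(A)\ge s_j(A_0)$ for all $j$.
\end{proposition}

For an integer $c\ge0$ put
\begin{equation}\label{rho}
\rho_c(A)=\sum_{i>c}k_i(A)=\sum_j\max\{m_j(A)-c,0\}=\max_{j\ge0}\,(s_j(A)-jc).
\end{equation}
The maximum is attained at $j=k_{c+1}(A)$ and at every $j$ with $m_j(A)=c$. For nilpotent $N$ we have $\rho_c(N)=\rank N^c$. In general the powers are replaced as follows.

\begin{lemma}\label{roots}
Let $d=m_1(A)$. The roots of the minimal polynomial of $A$, with multiplicities, have an ordering $\tau_1,\dots,\tau_d$ such that the polynomials
\begin{equation}\label{q}
q_c(t)=(t-\tau_1)\cdots(t-\tau_c)
\end{equation}
satisfy $\rank q_c(A)=\rho_c(A)$ for $0\le c\le d$.
\end{lemma}
\begin{proof}
For each eigenvalue $\tau$, the numbers $\dim\ker(A-\tau)^i-\dim\ker(A-\tau)^{i-1}$, $1\le i\le m_1(A,\tau)$, form the partition dual to $(m_j(A,\tau))_j$. The dual of a sum of partitions is the sorted union of their duals. So merging these lists in nonincreasing order gives $k_1(A),\dots,k_d(A)$. Let $\tau_c$ be the eigenvalue that contributes the $c$th term. Then $\dim\ker q_c(A)=k_1(A)+\dots+k_c(A)$.
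\end{proof}

\subsection{Flags and Their Limits}

A \textit{flag} $F$ is a chain of subspaces $F_0\subset\dots\subset F_n$ with $\dim F_i=i$. Subspaces converge in the gap metric. The matrix $U_0^*A_0U_0$ is upper triangular exactly when the flag $F$ spanned by the leading columns of $U_0$ is $A_0$-invariant.

Suppose that $G$ is near $I$ and that $GF$ is $A$-invariant. The QR factorization of $GU_0$, which is smooth on invertible matrices, gives a Schur decomposition of $A$ with
\begin{equation}\label{qr}
\|U-U_0\|+\|T-T_0\|\le K(\|G-I\|+\|A-A_0\|).
\end{equation}

We say that a sequence $A_\nu\to A_0$ \textit{reaches} $F$ if, along some subsequence, $F$ is a limit of $A_\nu$-invariant flags. By \eqref{qr}, a Schur decomposition is forward stable in $\mathcal S$ if and only if every sequence in $\mathcal S$ that tends to $A_0$ reaches its flag. We may therefore pass to subsequences freely.

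If chains of $A_\nu$-invariant subspaces converge, there are $G_\nu\to I$ that map the limit chain onto them. Replacing $A_\nu$ by $G_\nu^{-1}A_\nu G_\nu$ makes the limit chain invariant for every $\nu$. This changes neither the similarity classes nor the flags that are reached. We call it \textit{freezing} the chain. After freezing, the operators induced on each quotient of the chain form a convergent sequence.

\subsection{Reduction to One Eigenvalue}

\begin{lemma}\label{reduce}
Let $A_0=\bigoplus_i(\lambda_iI+N_i)$ be the decomposition along the root subspaces. For $A$ near $A_0$ there is $G$ with $G^{-1}AG=\bigoplus_i(\lambda_iI+A_i)$, where $\|G-I\|$ and $\|A_i-N_i\|$ are $O(\|A-A_0\|)$, and
$$0\le s_j(A_i)-s_j(N_i)\le s_j(A)-s_j(A_0)\qquad\text{for all }i,j.$$
\end{lemma}
\begin{proof}
Take $G=\sum_iP_i(A)P_i(A_0)$, where $P_i$ is the Riesz projector for a small circle around $\lambda_i$. The summands have disjoint spectra, so $s_j(A)-s_j(A_0)=\sum_i(s_j(A_i)-s_j(N_i))$. Every term is nonnegative by Proposition~\ref{semi}.
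\end{proof}

Invariant flags of the summands can be concatenated. By \eqref{qr} and Lemma~\ref{reduce}, it suffices to prove Theorems~\ref{half} and \ref{sparse} for a nilpotent $A_0=N$.

\section{Close GK Numbers and Forward Stability}

The first lemma isolates what happens in Example~\ref{ex}.

\begin{lemma}\label{exchange}
Let $B_\nu\to B$, and let $M,\Omega$ be subspaces with
$$\ker B\subset M,\qquad BM\subset\Omega\subset\im B,\qquad \dim M-\dim\Omega=\dim\ker B_\nu\ \text{ for all }\nu.$$
Along a subsequence there are subspaces $M_\nu\supset\ker B_\nu$ with $M_\nu\to M$ and $B_\nu M_\nu\to\Omega$.
\end{lemma}
\begin{proof}
We may assume that $\ker B_\nu$ converges. Its limit is a subspace of $\ker B$, of codimension $h=\dim\Omega-\dim BM$. Choose a basis $e_1,\dots,e_h$ of a complement of this limit in $\ker B$, and a basis $u_1,\dots,u_l$ of a complement of $\ker B$ in $M$. Choose $v_1,\dots,v_h$ so that the vectors $Bu_i$ and $Bv_i$ together form a basis of $\Omega$.

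Take positive $\delta_\nu\to0$ with $\|B_\nu-B\|/\delta_\nu\to0$, and put
$$M_\nu=\ker B_\nu+\spn\{u_i\}+\spn\{e_i+\delta_\nu v_i\}.$$
Then $M_\nu\to M$. The space $B_\nu M_\nu$ is spanned by the vectors $B_\nu u_i\to Bu_i$ and
$$\delta_\nu^{-1}B_\nu(e_i+\delta_\nu v_i)=B_\nu v_i+\delta_\nu^{-1}(B_\nu-B)e_i\to Bv_i.$$
Hence it tends to $\Omega$.
\end{proof}

We shall apply this repeatedly, deflating from both ends of the flag. The next lemma says where to cut. Let $N$ be nilpotent with $m_1(N)=d$, and list its Jordan basis in the centered order.

\begin{lemma}\label{windows}
Let $D_1,\dots,D_d$ be nonnegative integers with $D_d=0$ and
\begin{equation}\label{DD}
D_c+D_{c+1}\le k_{c+1}(N),\qquad1\le c<d.
\end{equation}
There are intervals $W_1\subset\dots\subset W_d$ of the list, with $W_d$ the whole list, such that:
\begin{itemize}
\item[(i)] $|W_c|=\dim\ker N^c-D_c$, and each chain has at most $c$ vectors in $W_c$;
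\item[(ii)] a vector of $W_{c+1}\setminus W_c$ belongs to a chain with $c+1$ vectors in $W_{c+1}$. It is the first of these if it precedes $W_c$, and the last if it follows $W_c$.
\end{itemize}
\end{lemma}
\begin{proof}
For $c\ge0$, let $\Gamma_c$ be the set of chains of length $c+1,c+3,\dots$, and put $g_c=|\Gamma_c|$. These are the chains that contain the weights $\pm c$. In our numbering $\Gamma_{c+2}$ is a final segment of $\Gamma_c$. Also $g_c+g_{c+1}=k_{c+1}(N)$. The numbers $x_c=D_c-g_c$ therefore satisfy
$$x_c\ge-g_c,\qquad x_c+x_{c+1}\le0,\qquad x_d=0.$$

There are $\dim\ker N^c-g_c$ vectors with weights in $[-c+1,c-1]$. If $x_c\le0$, form $W_c$ by adding to them the last $-x_c$ vectors of weight $-c$. If $x_c>0$, form $W_c$ by removing the last $x_c$ vectors of weight $c-1$. This is possible because $x_c\le-x_{c+1}\le g_{c+1}\le g_{c-1}$.

The weights in $W_c$ lie in $[-c,c-1]$, and $W_{c+1}$ contains every vector with such a weight. This gives the inclusions and (i). For (ii), a vector of $W_{c+1}\setminus W_c$ falls under one of four cases.
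\begin{itemize}
\item It precedes $W_c$ and has weight $-c-1$. Then its chain has the weights $-c-1,-c+1,\dots,c-1$ in $W_{c+1}$.
\item It precedes $W_c$ and has weight $-c$. Its chain is not among the last $\max\{-x_c,0\}$ chains of $\Gamma_c$. Since $x_{c+1}\le-x_c$, the vector of weight $c$ in this chain was not removed from $W_{c+1}$.
\item It follows $W_c$ and has weight $c$. Then its chain has the weights $-c,-c+2,\dots,c$ in $W_{c+1}$.
\item It follows $W_c$ and has weight $c-1$. Its chain is among the last $x_c$ chains of $\Gamma_{c-1}$, hence of $\Gamma_{c+1}$. Since $x_c\le-x_{c+1}$, the vector of weight $-c-1$ in this chain was added to $W_{c+1}$.
\end{itemize}
In each case (ii) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{half}]
Let $A_0=N$ be nilpotent, let $d=m_1(N)$, and let $F$ be the centered flag. We first prove stability and then obtain the rate.

\textit{Step 1: the intervals.} Let $A_\nu\to N$ satisfy \eqref{halfeq}. We may assume that all $A_\nu$ have the same GK numbers. By Proposition~\ref{semi} and the case $j=1$ of \eqref{halfeq}, $m_1(A_\nu)=d$. Put $D_c=\rho_c(A_\nu)-\rho_c(N)$. Then $D_c\ge0$ and $D_d=0$. Taking $j=k_{c+1}(A_\nu)$ in \eqref{rho} gives $D_c\le s_j(A_\nu)-s_j(N)\le j/2$. That is,
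$$2D_c\le k_{c+1}(A_\nu)=k_{c+1}(N)+D_c-D_{c+1},$$
which is \eqref{DD}. Let the interval $W_c$ of Lemma~\ref{windows} occupy the positions $\alpha_c+1,\dots,\beta_c$, and put $V_c=F_{\beta_c}/F_{\alpha_c}$.

Let $q_c$ be the polynomials of Lemma~\ref{roots} for $A_\nu$. We suppress their dependence on $\nu$. Their roots tend to $0$, and $\dim\ker q_c(A_\nu)=|W_c|$.

\textit{Step 2: deflation.} We show for $c=d,d-1,\dots,1$ that, after passing to a subsequence and freezing, the following hold.
\begin{itemize}
\item[(a)] The chain $F_{\alpha_d}\subset\dots\subset F_{\alpha_c}\subset F_{\beta_c}\subset\dots\subset F_{\beta_d}$ is $A_\nu$-invariant, and $A_\nu$ is scalar on each of its successive quotients other than $V_c$.
\item[(b)] For $1\le b\le c$, the kernel of $q_b(A_\nu)$ on $V_c$ has dimension $|W_b|$. In particular, $q_c(A_\nu)=0$ on $V_c$.
\end{itemize}
Both are clear for $c=d$. Assume them for $c+1$, and work with the induced operators on $V_{c+1}$. Put
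$$B_\nu=q_c(A_\nu),\qquad B=N^c,\qquad\Omega=F_{\alpha_c}/F_{\alpha_{c+1}},\qquad M=F_{\beta_c}/F_{\alpha_{c+1}}.$$
The Jordan chains of $N$ on $V_{c+1}$ are the parts of the original chains that lie in $W_{c+1}$. So $B$ sends the last vector of each chain of length $c+1$ to the first one, and it kills all other basis vectors. Part (ii) of Lemma~\ref{windows} gives $\Omega\subset\im B$ and $\ker B\subset M$. Part (i) gives $BM\subset\Omega$. By (b), $\dim M-\dim\Omega=\dim\ker B_\nu$.

Lemma~\ref{exchange} now yields $M_\nu\supset\ker B_\nu$ with $M_\nu\to M$ and $\Omega_\nu:=B_\nu M_\nu\to\Omega$. Since $(A_\nu-\tau_{c+1})B_\nu=0$, we have
$$\im(A_\nu-\tau_{c+1})\subset M_\nu,\qquad\Omega_\nu\subset\ker(A_\nu-\tau_{c+1}).$$
Thus $M_\nu$ and $\Omega_\nu$ are invariant, $\Omega_\nu\subset M_\nu$, and $A_\nu$ is scalar on $\Omega_\nu$ and on $V_{c+1}/M_\nu$.

For $b\le c$ we have $\Omega_\nu\subset q_b(A_\nu)M_\nu$ and $\ker q_b(A_\nu)\subset M_\nu$. So the nullity of $q_b(A_\nu)$ on $M_\nu/\Omega_\nu$ equals
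$$\dim M_\nu-\dim q_b(A_\nu)M_\nu=\dim\ker q_b(A_\nu)=|W_b|.$$
Insert the preimages of $\Omega_\nu$ and $M_\nu$ into the chain and freeze it. This gives (a) and (b) for $c$.

At $c=1$ the operator $A_\nu$ is scalar on $V_1$ as well. Every refinement of the chain is then invariant, and in particular so is $F$. Hence the original sequence reaches $F$.

\textit{Step 3: the rate.} We use a diagonal scaling, a variant of the contracting action in \cite{Sl}. Write matrices in the ordered Jordan basis, and let $|\cdot|$ denote the largest modulus of an entry. The flags $LF$, with $L$ unit lower triangular and $|L|\le1$, form a neighborhood of $F$. By Step 2 there is $\varepsilon_0>0$ such that each $A$ satisfying \eqref{halfeq} and $|A-N|\le\varepsilon_0$ has an invariant flag of this form.

Number the chains $0,\dots,r-1$, where $r=k_1(N)$. If the $i$th basis vector has weight $w$ and lies in chain $a$, put $y_i=rw+a$. These integers increase strictly with $i$, the operator $N$ lowers them by $2r$, and $2r+y_n-y_1\le2rd+r-1\le3rd$. For $A$ as above with $A\ne N$, put
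$$\sigma=(|A-N|/\varepsilon_0)^{1/(3rd)},\qquad\Delta=\operatorname{diag}(\sigma^{y_i}),\qquad\widehat A=\sigma^{-2r}\Delta^{-1}A\Delta.$$
This scaling fixes $N$, so $|\widehat A-N|\le\sigma^{-3rd}|A-N|=\varepsilon_0$. It also preserves the GK numbers. Hence $\widehat A$ has an invariant flag $LF$ with $|L|\le1$. The flag $\Delta L\Delta^{-1}F$ is then $A$-invariant, and $|\Delta L\Delta^{-1}-I|\le\sigma$. Now \eqref{qr} gives \eqref{holder}. For a general $A_0$, each summand in Lemma~\ref{reduce} has $r\le k_1(A_0)$ and $d\le m_1(A_0)$, which gives the stated exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Write the space as $H\oplus E$, where $E$ is spanned by the chains of length $1$ and $H$ by the other chains. Let $\pi$ be the projector onto $E$ along $H$. Note that $\ker N\subset\im N\oplus E$. Also, $N$ has at most $k$ Jordan blocks on any invariant subspace of $\im N$, because $\dim(\ker N\cap\im N)=k$.

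Let $F$ be any $N$-invariant flag. The dimension of $\pi(F_i\cap\ker N)$ grows from $0$ to $\dim E$ in steps of at most one. So $F$ has a member $M$ for which $L=\pi(M\cap\ker N)$ has dimension $k+1$. Put $M'=M\cap(\im N\oplus E)$ and $L'=\pi M'\supset L$.

The space $M'/(M'\cap E)$ embeds in $\im N$ compatibly with $N$. The projector $\pi$ maps it onto $L'/L$ and kills the image of $N$. Hence $\dim L'/L\le k$. Since $\dim E\ge3k+2$, there is $L''\subset E$ with $\dim L''=k+1$ and $L''\cap L'=0$.

Let $X$ map $L$ isomorphically onto $L''$, and let it vanish on $H$ and on a complement of $L$ in $E$ that contains $L''$. For $\epsilon\ne0$, the matrix $A_\epsilon=N+\epsilon X$ is similar to $N^+$. Its kernel $P=\ker N\cap\ker X$ and its image $Q=\im N\oplus L''$ do not depend on $\epsilon$. By construction,
$$\dim(M\cap P)=\dim(M\cap\ker N)-(k+1),\qquad M\cap Q=M\cap\im N.$$

Suppose that $A_\epsilon$-invariant subspaces $M_\epsilon$ tend to $M$ along a sequence of nonzero $\epsilon\to0$. The dimension of an intersection is upper semicontinuous. So for small $\epsilon$,
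$$\dim A_\epsilon M_\epsilon\ge\dim M-\dim(M\cap P)=\dim NM+k+1.$$
On the other hand $A_\epsilon M_\epsilon\subset M_\epsilon\cap Q$, and therefore
$$\dim A_\epsilon M_\epsilon\le\dim(M\cap\im N)\le\dim N(M\cap\im N)+k\le\dim NM+k.$$
This contradiction shows that $F$ is not reached.
\end{proof}

\section{Few GK Sums and Forward Stability}

Under \eqref{sparseeq} we control $\rho_c$ only for a few values of $c$. So we need to lower the degree of the annihilating polynomial by many units at once, and to handle an arbitrary perturbation in between. Both tasks are carried out with the help of the longest Jordan chains.

Let $N$ be a nilpotent operator on $V$ with a fixed Jordan basis and $m_1(N)=d$. A \textit{$d$-sequence} is a sequence $A_\nu\to N$, together with numbers $\tau_1,\dots,\tau_d$ that depend on $\nu$ and tend to $0$, such that $q_d(A_\nu)=0$ in the notation \eqref{q}. After passing to a subsequence, its \textit{defects}
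$$D_c=\dim\ker N^c-\dim\ker q_c(A_\nu)$$
do not depend on $\nu$. Given a $d$-sequence, we fix positive $\delta_\nu\to0$ with $\|q_c(A_\nu)-N^c\|/\delta_\nu\to0$ for all $c$.

Write $V=H\oplus V'$, where $H$ is spanned by $h$ chains of length $d$, with last vectors $v_1,\dots,v_h$, and $V'$ is spanned by the other chains. Let $H_j$ be the span of the first $j$ vectors of the list
\begin{equation}\label{list}
N^{d-1}v_1,\dots,N^{d-1}v_h,\ N^{d-2}v_1,\dots,N^{d-2}v_h,\ \dots,\ v_1,\dots,v_h.
\end{equation}

\begin{lemma}\label{straight}
Let $(A_\nu)$ be a $d$-sequence.
\begin{itemize}
\item[(i)] After conjugation by operators tending to $I$, both $H$ and $V'$ are $A_\nu$-invariant.
\item[(ii)] Suppose that chains $\mathcal C_\nu$ of $A_\nu$-invariant subspaces tend to a chain $(X_l\oplus Y_l)_l$ with $X_l\subset H$ and $Y_l\subset V'$. Along a subsequence there are invertible $S_\nu$, commuting with $A_\nu$, such that $S_\nu\mathcal C_\nu\to(H_{\dim X_l}\oplus Y_l)_l$.
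\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\varphi_i$ be the coordinate functional of the basis vector $N^{d-1}v_i$. Consider the span of the vectors $A_\nu^sv_i$ and the common kernel of the functionals $\varphi_iA_\nu^s$, where $i\le h$ and $0\le s<d$. Both are invariant because $q_d(A_\nu)=0$. They tend to $H$ and $V'$, which proves (i).

(ii) We may assume (i). For large $\nu$, the operator $A_\nu$ makes $H$ a free module over $\C[t]/(q_d)$ with basis $v_1,\dots,v_h$. Let $Z$ be the set of all subsequential limits of chains $S_\nu\mathcal C_\nu$, with $S_\nu$ invertible and commuting with $A_\nu$. A diagonal argument shows that $Z$ is closed.

Let $\mathcal A$ be the algebra of $h\times h$ matrices $g(t)$ over $\C[t]/(t^d)$ with $g(0)$ upper triangular. It acts on $H$ by the maps that commute with $N$ and send $v_i$ to $\sum_jg_{ji}(N)v_j$. Its group of units $\mathcal B$ is connected and solvable. Let $\mathcal B$ act trivially on $V'$.

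Represent the entries of $g\in\mathcal B$ by polynomials. By freeness, the same formula with $A_\nu$ in place of $N$ defines operators $g_\nu\to g$ that commute with $A_\nu$. Hence $\mathcal BZ=Z$, and $Z$ contains the closure of the $\mathcal B$-orbit of $(X_l\oplus Y_l)_l$.

This closure is a projective variety. By Borel's theorem \cite[Theorem 10.4]{Bo}, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. Here the fixed point has the form $(X_l'\oplus Y_l)_l$, where $X'_l\subset H$ and $\dim X'_l=\dim X_l$. Since $\mathcal B$ spans $\mathcal A$, each $X_l'$ is $\mathcal A$-invariant.

The algebra $\mathcal A$ contains $N|_H$ and the projectors onto the chains, so $X'_l$ is spanned by vectors of \eqref{list}. Each vector of \eqref{list} is sent to the preceding one by an element of $\mathcal A$. Therefore $X'_l=H_{\dim X_l}$.
\end{proof}

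The next lemma places no restriction on the defects.

\begin{lemma}\label{absorb}
If at least half of the Jordan blocks of $N$ have size $d$, there is a flag that is reached by every $d$-sequence tending to $N$.
\end{lemma}
\begin{proof}
Let $H$ be spanned by all the chains of length $d$. Let the other chains have last vectors $e_1,\dots,e_m$ and lengths $\ell_1,\dots,\ell_m$, so that $m\le h$. For $i\le m$ and $0\le s\le d$ put $z_{i,s}=q_s(A_\nu)(e_i+\delta_\nu v_i)$. Then $z_{i,d}=0$, and $(A_\nu-\tau_{s+1})z_{i,s}=z_{i,s+1}$ for $s<d$. So the initial segments of the list
$$z_{1,d-1},\dots,z_{1,0},\ \dots,\ z_{m,d-1},\dots,z_{m,0}$$
span invariant subspaces. Moreover,
$$\delta_\nu^{-1}z_{i,s}\to N^sv_i\quad(\ell_i\le s<d),\qquad z_{i,s}\to N^se_i\quad(s<\ell_i).$$
The limits are distinct vectors of the Jordan basis, and they include a basis of $V'$.

Complete this chain to an $A_\nu$-invariant flag in any way, and pass to a convergent subsequence. The members of the limit flag of dimension at most $md$ are spanned by the basis vectors just found. The other members contain $V'$. So all members have the form $X_l\oplus Y_l$, where $Y_l$ and $\dim X_l$ do not depend on the sequence. Lemma~\ref{straight}(ii) finishes the proof.
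\end{proof}

\begin{lemma}\label{cut}
Let $1\le c<d$, and let $(A_\nu)$ be a $d$-sequence with $D_c\le h$. Put
$$\Omega=N^cH=H_{h(d-c)},\qquad M=NH\oplus(V'\cap\ker N^c).$$
After passing to a subsequence and conjugating by operators tending to $I$, the following hold.
\begin{itemize}
\item[(i)] The subspaces $H_1\subset\dots\subset H_{h(d-c)}\subset M$ are $A_\nu$-invariant.
\item[(ii)] The polynomial $q_d/q_c$ annihilates $A_\nu$ on $V/M$.
\item[(iii)] The polynomial $q_c$ annihilates $A_\nu$ on $M/\Omega$, and the defects there are the original $D_b$ for all $b<c$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume Lemma~\ref{straight}(i), and write $D=D_c$ and $P=V'\cap\ker N^c$. The defects on $H$ vanish. So we may assume that $P_\nu=V'\cap\ker q_c(A_\nu)$ tends to a subspace of codimension $D$ in $P$. Let $e_1,\dots,e_D$ span a complement of this subspace in $P$.

Let $R_\nu$ be the $A_\nu$-invariant subspace generated by the vectors $e_i+\delta_\nu v_i$, $i\le D$. Let $R'_\nu$ be the one generated by $v_{D+1},\dots,v_h$. Projecting onto $H$ shows that they are free over $\C[t]/(q_d)$, of ranks $D$ and $h-D$, and that $V=R_\nu\oplus R_\nu'\oplus V'$. Put
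\begin{align*}
M_\nu&=R_\nu\oplus(A_\nu-\tau_d)R'_\nu\oplus P_\nu,\\
\Omega_\nu&=q_c(A_\nu)R_\nu\oplus(A_\nu-\tau_d)q_{c-1}(A_\nu)R'_\nu.
\end{align*}
The polynomial $q_d/q_c$ has the root $\tau_d$, and its value at $A_\nu$ maps $V'$ into $P_\nu$. So it annihilates $V/M_\nu$. Also
$$M_\nu/\Omega_\nu\cong(\C[t]/(q_c))^D\oplus(\C[t]/(q_{c-1}))^{h-D}\oplus P_\nu.$$
This module is annihilated by $q_c$. For $b<c$, the nullity of $q_b(A_\nu)$ on it is the same as on $V$. Likewise, the nullity of $N^b$ on $M/\Omega$ is the same as on $V$.

It remains to correct the limits. We have $\delta_\nu^{-1}A_\nu^sq_c(A_\nu)(e_i+\delta_\nu v_i)\to N^{s+c}v_i$ and $\dim\Omega_\nu=h(d-c)$. It follows that $\Omega_\nu\to\Omega$. Let $M_\nu\to M^0$ along a subsequence. Then $M^0$ contains the $e_i$ and the limit of $P_\nu$, so $M^0\supset P$. From $N^cM^0\subset\Omega\subset H$ we get $M^0\subset H\oplus P$. Hence $M^0=X\oplus P$ with $X\subset H$ and
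$$\dim X=Dd+(h-D)(d-1)-D=h(d-1).$$

Choose any invariant flag of $\Omega_\nu$, append $M_\nu$, and pass to a convergent subsequence. Since $H_{h(d-1)}=NH$, Lemma~\ref{straight}(ii) moves the limit to the chain in (i). The operators $S_\nu$ commute with $A_\nu$, so they preserve the isomorphism types of the quotients. Freezing completes the proof.
\end{proof}

The sets $J_i$ were chosen to make the following estimate work.

\begin{lemma}\label{monitor}
Suppose that $s_j(A)\ge s_j(N)$ for all $j$ and $s_j(A)\le s_j(N)+b_i$ for $j\in J_i$. Then $\rho_c(A)-\rho_c(N)\le2b_i$ for $c=m_{j_i}(N)$.
\end{lemma}
\begin{proof}
The function $\psi(j)=s_j(A)-jc-\rho_c(N)$ is concave and integer valued. By \eqref{rho}, its maximum is $\rho_c(A)-\rho_c(N)$, and $\psi(j)\le s_j(A)-s_j(N)$, with equality at $j_i$. So $\psi(j_i)\ge0$, and $\psi\le b_i$ on $J_i$.

Let $j^*$ be the maximum point nearest to $j_i$, and let $x=|j^*-j_i|$. We may assume $x\ge1$. Let $w$ be the largest power of two not exceeding $\min\{x,2b_i+1\}$, and let $j'=j_i\pm w\in J_i$ lie on the side of $j^*$. The function $\psi$ grows by at least one at each step from $j_i$ to $j^*$. Hence $w\le\psi(j')\le b_i$, and the maximality of $w$ forces $x<2w$. By concavity, $\psi(j^*)\le2\psi(j')-\psi(j_i)\le2b_i$.
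\end{proof}

\begin{proof}[Proof of Theorem~\ref{sparse}]
Let $A_0=N$ be nilpotent. Put $c_i=m_{j_i}(N)$ and $h_i=2b_i$. Since $h_i\le j_i/10$ and $j_{i+1}\le(3j_i+1)/2$, we have
\begin{equation}\label{budget}
2(j_i-h_i-h_{i+1})\ge j_{i+1}-1>0.
\end{equation}
When $c_i\ge1$, at least $j_i$ blocks of $N$ have size at least $c_i$. At most $j_{i+1}-1$ blocks have size greater than $c_{i+1}$.

We prove the following claim by downward induction on the indices $i$ with $c_i\ge1$.

\smallskip
\textit{Let $N'$ be nilpotent with block sizes $\min\{m_j(N),c_i\}$, except that at most $h_i$ blocks of size $c_i$ are shortened by one. Then there is one flag that is reached by all $c_i$-sequences tending to $N'$ whose defects satisfy $D_{c_l}\le h_l$ for every $l$ with $1\le c_l<c_i$.}
\smallskip

If $c_{i+1}=0$, then $N'$ has at most $j_{i+1}-1$ blocks, and at least $j_i-h_i$ of them have size $c_i$. The claim follows from \eqref{budget} and Lemma~\ref{absorb}. If $c_{i+1}=c_i$, it follows from the claim for $i+1$, because $h_i\le h_{i+1}$.

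Otherwise apply Lemma~\ref{cut} to $N'$ with $d=c_i$, $c=c_{i+1}$ and $h=h_{i+1}$. By \eqref{budget} there are enough chains of length $d$. The subspaces $\Omega\subset M$ and the flag of $\Omega$ do not depend on the sequence. Two quotients remain.
\begin{itemize}
\item On $V/M$, the operator $N'$ has at most $j_{i+1}-1$ blocks. At least $j_i-h_i-h_{i+1}$ of them have the maximal size $d-c$. By \eqref{budget} and Lemma~\ref{cut}(ii), Lemma~\ref{absorb} applies to this quotient.
\item On $M/\Omega$, the block sizes are $\min\{m_j(N),c\}$, except that $h_{i+1}$ blocks of size $c$ are shortened by one. By Lemma~\ref{cut}(iii), the claim for $i+1$ applies to this quotient.
\end{itemize}
Concatenating the three flags proves the claim for $i$.

Now let $A_\nu\to N$ satisfy \eqref{sparseeq}. Since $b_0=0$, we have $m_1(A_\nu)=c_0$ for large $\nu$. By Lemmas~\ref{roots} and \ref{monitor}, a subsequence is a $c_0$-sequence with $D_{c_l}\le h_l$ whenever $c_l\ge1$. The claim for $i=0$ gives a Schur decomposition that is forward stable in the set \eqref{sparseeq}.

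To obtain the rate, take the minimum of $\|U-U_0\|+\|T-T_0\|$ over the Schur decompositions of $A$. Let $\omega(\epsilon)$ be its supremum over all $A$ that satisfy \eqref{sparseeq} and $\|A-A_0\|\le\epsilon$. Conditions on the GK numbers are semialgebraic, so $\omega$ is semialgebraic by the Tarski-Seidenberg theorem. We have shown that $\omega(\epsilon)\to0$. A semialgebraic function of one variable that tends to $0$ at $0$ is $O(\epsilon^\gamma)$ for some $\gamma>0$ (see \cite[Chapter 2]{BCR}).
\end{proof}

\section{The Number of Stability Classes}

\begin{proof}[Proof of Theorem~\ref{count}]
\textit{The upper bound.} Partition $\C^{n\times n}$ into the level sets of
$$\Phi(A)=\sum_{i:\,j_i\le n}\ \sum_{j\in J_i}\left\lfloor\frac{s_j(A)}{b_i+1}\right\rfloor.$$
Let $A$ be close to $A_0$ with $\Phi(A)=\Phi(A_0)$. By Proposition~\ref{semi} no term of the sum has decreased, so every term is unchanged. This implies \eqref{sparseeq}. By Theorem~\ref{sparse}, $A_0$ has a Schur decomposition that is forward stable in its level set.

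The function $\Phi$ takes integer values between $0$ and $n\sum_{i\ge0}|J_i|/(b_i+1)$. The series converges, because $|J_i|=O(i+1)$ and $b_i+1>(3/2)^i/20$. Hence $\chi(n)\le Cn$.

\textit{The lower bound.} We perturb repeatedly, as Ziegler \cite{Z} does for symmetric matrices. Fix a finite partition as in the definition of $\chi(n)$. Let $\kappa(A)+1$ be the number of classes whose closure contains $A$. For $A'$ near $A$, every closure that contains $A'$ also contains $A$. In particular $\kappa(A')\le\kappa(A)$.

Suppose that the nilpotent part of $A$ at one eigenvalue satisfies the hypothesis of Theorem~\ref{sharp}. Let $\mathcal O$ be the similarity class obtained by making the replacement of that theorem at this eigenvalue. We claim that
\begin{equation}\label{jump}
\kappa(A)\ge1+\min_{A'\in\mathcal O}\kappa(A').
\end{equation}
Indeed, take a Schur decomposition of $A$ that is forward stable in the class $\mathcal S$ of $A$. Since the set of flags is compact and limits of invariant flags are invariant, it is also forward stable in $\overline{\mathcal S}$. Invariant subspaces split along the root subspaces. So Theorem~\ref{sharp}, applied within one root subspace, gives a sequence $A_\nu\to A$ in $\mathcal O$ that does not reach the flag of this decomposition. Then $A_\nu\notin\overline{\mathcal S}$ for large $\nu$, and \eqref{jump} follows.

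Put $f(r)=r-1$ for $1\le r\le6$, and $f(r)=f(r-3)+4$ for $r\ge7$. We show that a diagonalizable $A$ with eigenvalue multiplicities $r_1,\dots,r_p$ satisfies $\kappa(A)\ge\sum_if(r_i)$. The proof is by induction on $n-p$, and the case $p=n$ is trivial.

Let $r=r_1\ge2$ and $\Sigma=\sum_{i>1}f(r_i)$. Let $\mathcal O_a$ be the similarity class obtained by adding a square-zero operator of rank $a$ on the first eigenspace. Each matrix in $\mathcal O_a$ is a limit of diagonalizable matrices with multiplicities $a,r-a,r_2,\dots,r_p$. By induction, $\kappa\ge f(a)+f(r-a)+\Sigma$ on $\mathcal O_a$.

If $r\le6$, then \eqref{jump} with $k=0$ leads from $A$ to $\mathcal O_1$ and gives $\kappa(A)\ge1+f(r-1)+\Sigma=f(r)+\Sigma$. If $r\ge7$, we use \eqref{jump} once more, with $k=1$, to pass from $\mathcal O_1$ to $\mathcal O_3$. This gives $\kappa(A)\ge2+f(3)+f(r-3)+\Sigma=f(r)+\Sigma$.

Finally, $\chi(n)\ge\kappa(0)+1\ge f(n)+1\ge\frac43n-2$.
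\end{proof}

\begin{remark}\label{all}
{\rm Suppose that every Schur decomposition of every matrix is required to be forward stable in its class. Let $N$ be a limit of matrices from a different nilpotent similarity class $\mathcal O$. By Proposition~\ref{olsh} and compactness, some sequence in $\mathcal O$ tending to $N$ fails to reach some invariant flag of $N$. The proof of \eqref{jump} then applies to $N$ and $\mathcal O$. The closure order on nilpotent classes is the dominance order on partitions of $n$, whose longest chain has length asymptotic to $(2n)^{3/2}/3$ \cite{GrK}. So at least that many classes are needed.}
\end{remark}

In conclusion, keeping the GK numbers fixed is necessary for the stability of all Schur decompositions at once. A well-chosen decomposition survives a much wider range of perturbations, and this brings the number of stability classes down to order $n$.

\end{document}
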